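\documentclass[a4paper,12pt]{amsart}

\usepackage{amssymb,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\def\ci{\!\perp\!}
\newcommand{\NPPP}{\ensuremath{\mathrm{NP}^{\mathrm{PP}}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[]{Maximizing the Independences of a Consensus Bayesian Network is \NPPP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}


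\begin{abstract}
Given the Bayesian network structures of several experts, a natural consensus is a directed acyclic graph (DAG) that represents only independences shared by all the experts, and the largest possible number of them. Matzkevich and Abramson asked in 1993 whether it can be found efficiently. Later work has minimized arcs or parameters instead. We prove that the original problem is \NPPP-complete, even for two DAGs that have bounded in-degree and a common node ordering. Under the same restrictions, it is NP-hard to approximate within $\gamma^n$ for some constant $\gamma>1$, where $n$ is the number of nodes. We also prove that it is NP-complete to decide whether two unrestricted DAGs share even one nontrivial independence. Hence, every notion of consensus that keeps an independence whenever one can be kept is NP-hard for two experts. Finally, we show that maximizing independences and minimizing parameters may lead to DAGs that are exponentially far apart under both criteria.
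\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The structure of a Bayesian network (BN) is a directed acyclic graph (DAG), which is read as a collection of independence statements. When several experts have each drawn a DAG over the same variables, one would like a single DAG that asserts only what all of them assert. We call such a DAG a \emph{common map}. A complete DAG is always a common map, but it says nothing. \citet{MA1992,MA1993a} therefore proposed to look for the common map that represents the most independences, which we call a \emph{maximum consensus}. \citet[Section 4]{MA1993a} left its efficient computation as an open problem. \citet{Pena2011} reported that the problem was still open, and studied instead the common map with the fewest parameters, which we call a \emph{parsimonious consensus}. He proved that the corresponding decision problem is NP-complete for three DAGs over variables with prescribed numbers of states. He asked whether it remains so for two DAGs or for arbitrary numbers of states, whether the two definitions of consensus are equivalent, and whether bounded in-degree or super-polynomial running time makes a consensus attainable.

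In this paper, we determine the complexity of the original problem. Our main result, Theorem \ref{the:main}, is that it is \NPPP-complete. This holds for two DAGs in which every node has at most eight parents, and even if some node ordering is consistent with both. The class \NPPP{} is that of marginal MAP inference \citep{ParkDarwiche2004}, and it contains the polynomial hierarchy \citep{Toda1991}. Unless the hierarchy collapses, then, no polynomial-time algorithm finds a maximum consensus even with free access to a satisfiability solver, or to a solver for the parsimonious consensus. Under the same restrictions, approximating the maximum within a certain exponential factor is NP-hard (Theorem \ref{the:approx}).

Two further results show that changing the definition offers no way out. First, the parsimonious consensus may represent exponentially fewer independences than the maximum one, which in turn may need exponentially more parameters (Theorem \ref{the:different}). Second, it is NP-complete to decide whether two DAGs share any nontrivial independence (Theorem \ref{the:agree}). So it is NP-hard merely to improve on the complete DAG, whatever the criterion. In particular, Pe\~na's problem is NP-complete for two DAGs and any numbers of states.

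The closest earlier results are the following. \citet{MA1993a} sketch proofs that it is NP-hard to minimize the number of arcs reversed or created when two DAGs are merged. They introduce these objectives as heuristics, and give an example in which creating the fewest arcs does not retain the most independences. \citet{Pena2011} builds on the reduction of \citet{CHM2004} for learning the BN with the fewest parameters. All these objectives can be evaluated in polynomial time, and the reductions do not control the number of independences. \citet{SagradoMoral2003} show that, when the given DAGs have a common node ordering, their union is a common map from which no arc can be removed. Our results show that the union may be exponentially far from the maximum, and that this case is as hard as the general one. Recent work on fusion, such as that of \citet{Torrijos2026}, develops heuristics under treewidth constraints. \citet{Li2024} proves that it is undecidable whether an independence follows from two DAGs taken together. That result concerns the union of two independence models, whereas ours concern their intersection.

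Some of our tools have precedents. Describing undirected and bidirected edges by selection and latent nodes is standard \citep{RichardsonSpirtes2002}, as is the use of interpolation in counting reductions \citep{Valiant1979}. The construction in Section \ref{sec:agree} asks for a set that separates in one graph while its complement separates in another. This is a relative of the disconnected cut problem, and our four colored classes of nodes resemble the four cliques in the reduction of \citet{MartinPaulusma2015} for that problem. We do not use their theorem.

Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:different} compares the two definitions. Section \ref{sec:agree} treats the existence of a shared independence. Section \ref{sec:main} proves the main result, and Section \ref{sec:approx} deals with approximation. Section \ref{sec:discussion} discusses what remains open.

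\section{Preliminaries}\label{sec:prelim}

We abbreviate $\bX\cup\bY$ as $\bX\bY$. The parents of a node $v$ in a DAG $G$ are denoted by $Pa_G(v)$. The ancestors of a set $\bX$, which include $\bX$, are denoted by $An_G(\bX)$. The set is \emph{ancestral} if $An_G(\bX)=\bX$. To \emph{append} some nodes to a DAG is to add them one at a time, each with all the nodes already present as parents. Two DAGs are \emph{compatible} if their union is acyclic, i.e.\ if some node ordering is consistent with both.

A \emph{statement} $\bX\ci\bY|\bZ$ is an ordered triple of disjoint sets of nodes. We also regard it as giving each node one of four labels: $X$, $Y$, $Z$ or \emph{blank}. Its \emph{mirror} is $\bY\ci\bX|\bZ$. It \emph{separates} two nodes if one is in $\bX$ and the other in $\bY$, and it is \emph{trivial} if it separates no nodes. A set is \emph{split} if two of its nodes are separated. A set of $k$ nodes has $2\cdot3^k-2^k\leq 2\cdot 3^k$ labelings that do not split it.

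A \emph{route} is a sequence of nodes, possibly with repetitions, in which consecutive nodes are adjacent. It is \emph{$\bZ$-active} if its colliders are in $\bZ$ and its non-colliders are outside $\bZ$. A statement \emph{holds} in $G$, written $\bX\ci_G\bY|\bZ$, if $G$ has no $\bZ$-active route between $\bX$ and $\bY$. The set of these statements is $I(G)$, and $|I(G)|$ is the \emph{number of independences} of $G$. Discarding the trivial statements, or identifying a statement with its mirror, would not change which DAG has the most. We use three facts.

\begin{itemize}
\item[(F1)] $\bX\ci_G\bY|\bZ$ iff every path between $\bX$ and $\bY$ meets $\bZ$ in the moral graph of the subgraph induced by $An_G(\bX\bY\bZ)$ \citep{Lauritzen1990}. The moral graph joins two nodes if they are adjacent or have a common child.
\item[(F2)] Fix an ordering consistent with a DAG $H$, and let $Pre(v)$ be the predecessors of $v$. The \emph{causal statement} of $v$ is $v\ci Pre(v)\setminus Pa_H(v)|Pa_H(v)$. Let $M$ be a \emph{semi-graphoid}, i.e.\ a set of statements that contains the trivial ones and is closed under symmetry, decomposition, weak union and contraction. Then, $I(H)\subseteq M$ iff $M$ contains all the causal statements of $H$ \citep{Pearl1988}.
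\item[(F3)] If a statement holds in $G$, then its restriction to the nodes of a subgraph of $G$ holds in that subgraph. This is because an active route of the subgraph is active in $G$.
\end{itemize}

A \emph{common map} of two DAGs $G^1$ and $G^2$ over the same nodes is a DAG $H$ over these nodes with $I(H)\subseteq I(G^1)\cap I(G^2)$, and likewise for more DAGs. It is a \emph{maximum consensus} if $|I(H)|$ is as large as possible. It is a \emph{parsimonious consensus} if it minimizes the number of parameters $\sum_v(r_v-1)\prod_{u\in Pa_H(v)}r_u$, where $r_v\geq2$ is the number of states of $v$. Removing an arc improves both criteria, so both kinds of consensus are \emph{minimal} common maps, i.e.\ no arc can be removed from them. Each node ordering is consistent with exactly one minimal common map. It is the union of the minimal maps of the individual DAGs relative to the ordering, and it can be computed in polynomial time \citep[Theorems 4 and 5]{Pena2011}. Finding a maximum consensus is thus equivalent to finding the best ordering, which is how \citet{MA1993a} state the problem.

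Our reductions pass through DAGs with selection nodes $\bS$, which are always conditioned upon, and latent nodes $\bT$, which are always blank. Let $\bO$, $\bS$ and $\bT$ be disjoint. For a DAG $D$ over $\bO\bS$, let $I(D|\bS)$ be the set of statements over $\bO$ such that $\bX\ci_D\bY|\bZ\bS$. A \emph{masked pair} consists of a DAG $K^1$ over $\bO\bS$ and a DAG $K^2$ over $\bO\bT$. Its \emph{model} is the set of statements in $I(K^1|\bS)$ that also hold in $K^2$. The model is a semi-graphoid, since $I(K^1)$ and $I(K^2)$ are.

Two nodes $u,v\in\bO$ are \emph{linked} in $D$ if they are adjacent or have a common child in $An_D(\bS)$. We write $An(u,v)$ for $\bO\cap An_D(\{u,v\}\cup\bS)$.

\begin{lem}\label{lem:link}
Let $D$ be a DAG over $\bO\bS$, and let $u,v\in\bO$ be distinct.
\begin{itemize}
\item[(a)] If $u$ and $v$ are linked, then no statement in $I(D|\bS)$ separates them. Otherwise, $u\ci v|An(u,v)\setminus\{u,v\}$ is in $I(D|\bS)$.
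\item[(b)] Suppose that a statement in $I(D|\bS)$ separates $u$ and $v$, and that $g\in\bO$ is linked to both. If $g\in An(u,v)$, then $g\in\bZ$. Otherwise, $g$ is blank and is a child of both $u$ and $v$.
\end{itemize}
\end{lem}

\begin{proof}
Every moral graph that arises from (F1) contains $An_D(\bS)$, so linked nodes that occur in it are adjacent in it. This gives the first claims of (a) and (b). If $u$ and $v$ are not linked, then they are not adjacent in the moral graph over $An_D(\{u,v\}\cup\bS)$, because a common child is an ancestor of neither. This completes (a). If $g\notin An(u,v)$, then its links must be the arcs $u\rightarrow g\leftarrow v$, and so $g\notin\bZ$. Moreover, $g\notin\bX\bY$ by (a).
\end{proof}

\section{The Two Definitions of Consensus are not Equivalent}\label{sec:different}

\begin{thm}\label{the:different}
For every $k\geq13$, there are two compatible DAGs over $3k+1$ binary variables with the following properties. Their only parsimonious consensus is their union, which has $4^k+4k$ parameters and at most $18\cdot36^k$ independences. Every maximum consensus has at least $8^k/2$ parameters and at least $48^k$ independences.
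\end{thm}

\begin{proof}
Let the nodes be $u$, a set $\bA$ of size $k$ and a set $\bB$ of size $2k$. The arcs of $G^1$ go from $u$ to each node in $\bA$, and those of $G^2$ go from each node in $\bB$ to $u$. Consider an ordering in which $i$ nodes of $\bA$ and $j$ nodes of $\bB$ precede $u$. Call these nodes early, and those that follow $u$ late. The minimal common map $H_{ij}$ for this ordering is as follows. The early nodes are the parents of $u$. The early nodes of $\bA$ are pairwise adjacent, and the late ones have $u$ as their only parent. The early nodes of $\bB$ have no parents, and each late one has as parents $u$ and its predecessors in $\bB$.

The union $H_{0,2k}$ has $4^k+4k$ parameters. If $j=2k$ and $i>0$, then $u$ alone has at least $2\cdot4^k$. If $j<2k$, then the last two nodes of $\bB\cup\{u\}$ have at least $4^k+4^k/2$ together. Hence, the union is the only parsimonious consensus.

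Consider a statement that holds in $H_{ij}$. If $u$ is an ancestor of $\bX\bY\bZ$ then, by (F1), neither $\bB$ nor the early part of $\bA$ is split. Otherwise, $u$ and the late nodes are blank, and the early part of $\bA$ is not split. Therefore,
\[
|I(H_{ij})|\leq (2\cdot3^{2k})(2\cdot3^i)4^{k-i+1}+2\cdot3^i4^j\leq16\cdot36^k+2\cdot3^i4^j.
\]
This gives the bound for the union. On the other hand, $|I(H_{k,2k})|\geq3^k4^{2k}=48^k$, because every statement with $u$ blank and $\bY\cap\bA=\emptyset$ holds in $H_{k,2k}$. Since $16\cdot36^k\leq48^k/2$, a maximum consensus has $3^{k-i}4^{2k-j}\leq4$. Then, $u$ has at least $3k-1$ parents in it.
\end{proof}

\section{Finding One Shared Independence is NP-Hard}\label{sec:agree}

This section is about the following decision problem.

\medskip
{\bf AGREEMENT}
\begin{itemize}
\item INSTANCE: Two DAGs $G^1$ and $G^2$ over the same nodes.
\item QUESTION: Does some nontrivial statement hold in both?
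\end{itemize}

We encode a formula as a masked pair. The sets $\bP$ and $\bE$ below are empty in this section, and they do the counting in the next one. The input of the construction is a 3-CNF formula $\varphi$, an integer $s\geq1$, a set $\bP$, and pairs $(F_1,y_1),\ldots,(F_m,y_m)$, where $F_j\subseteq\bP$ and the $y_j$ are distinct variables of $\varphi$. A clause is an ordered triple $(\ell_1,\ell_2,\ell_3)$ of not necessarily distinct literals. Let $\bO$ be the disjoint union of $\bP$ and the following sets. Some nodes receive a first and a second color.
\begin{itemize}
\item $\bA$ has $s$ nodes with colors $(0,0)$, and $\bB$ has $s$ nodes with colors $(1,1)$.
\item $\bL$ has a node $[\ell,i,j]$ with colors $(i,j)$ for every variable or negated variable $\ell$ and all $i,j\in\{0,1\}$. These are the four \emph{nodes of $\ell$}.
\item $\bC$ has a node for every clause, with no first color and second color $0$.
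\item $\bE=\{e_1,\ldots,e_m\}$. We put $\bN_j=F_j\cup\{[y_j,0,0]\}$.
\end{itemize}
Define two undirected graphs $U^1$ and $U^2$ over $\bO$ as follows.
\begin{itemize}
\item[(E1)] In $U^h$, join every two nodes that have the same $h$-th color.
\item[(E2)] In both graphs, join every node of $\ell$ to every node of $\neg\ell$.
\item[(E3)] In both graphs, join the node of a clause $(\ell_1,\ell_2,\ell_3)$ to every node of $\neg\ell_3$.
\item[(E4)] In $U^1$, join the node of that clause to $[\ell_1,0,0]$ and $[\ell_2,1,1]$.
\item[(E5)] In $U^1$, join every node in $\bP$ to every other node in $\bO\setminus\bE$, and join $e_j$ to every node in $\bN_j$.
\item[(E6)] In $U^2$, join every node in $\bE$ to every node in $\bA\bB$.
\end{itemize}

Cover the edges of $U^1$ with complete sets. For each of them, $K^1$ has a node in $\bS$ whose parents are that set. Likewise, cover the edges (E1)--(E3) of $U^2$ with complete sets disjoint from $\bE$. For each of them, $K^2$ has a node in $\bT$ whose children are that set. Finally, $K^2$ has an arc from every node in $\bE$ to every node in $\bA\bB$. Let $M$ be the model of this masked pair.

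Given $\bZ\subseteq\bO$, call a node \emph{1-open} if it is outside $\bZ$, and \emph{2-open} if it is in $\bZ\setminus\bE$ or in $\bE\setminus\bZ$. A path in $U^h$ is \emph{open} if all its inner nodes are $h$-open. An inner node of a route in $K^1$ is a collider iff it is in $\bS$. An inner node of a route in $K^2$ is a collider iff it is in $\bO\setminus\bE$. Consequently, whichever covers are used, \emph{a statement is in $M$ iff neither $U^1$ nor $U^2$ has an open path between $\bX$ and $\bY$}.

For a truth assignment $\tau$, let $\bW_\tau$ consist of $\bP\bE$, the nodes of the true literals, and the nodes of the clauses whose third literal is true.

\begin{lem}\label{lem:formula}
The model $M$ has the following properties.
\begin{itemize}
\item[(a)] If a statement in $M$ separates two nodes, then either one is in $\bA$ and the other in $\bB$, or one is in $\bE$ and the other outside $\bA\bB$.
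\item[(b)] If $a\ci b|\bZ$ is in $M$ with $a\in\bA$ and $b\in\bB$, then $\bZ\cap\bL$ consists of the nodes of the true literals of a satisfying assignment $\tau$, and $\bP\bE\subseteq\bZ\setminus\bA\bB\subseteq\bW_\tau$.
\item[(c)] If $\tau$ satisfies $\varphi$, then $\bA\ci\bB|\bW_\tau$ is in $M$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Two nodes $u$ and $v$ cannot be separated if they are adjacent in one of the graphs. Nor can they if some $g\notin\bE$ is adjacent to both in both graphs, because $g$ is 1-open or 2-open. By (E5) and (E6), it suffices to consider $u,v\notin\bP\bE$. By (E1), we may assume that $u$ has second color $0$ and $v$ has second color $1$. Then, $v\in\bB\bL$, with colors $(i,1)$ say. If $u$ is a node of $\ell$, or the node of a clause with third literal $\ell$, take $g=[\neg\ell,i,1]$. If $u\in\bA$ and $v$ is a node of $\ell$, take $g=[\neg\ell,0,0]$. In both graphs, $g$ is adjacent to $u$, and is equal or adjacent to $v$. The only remaining case is $u\in\bA$ and $v\in\bB$.

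(b) The paths of length two from $a$ to $b$ through $\bP$ in $U^1$ and through $\bE$ in $U^2$ give $\bP\bE\subseteq\bZ$. Take a node of $\ell$ and a node of $\neg\ell$. If their first colors differ, then they are the inner nodes of a path from $a$ to $b$ in $U^1$, so one of them is in $\bZ$. If their second colors differ, then $U^2$ shows in the same way that one of them is outside $\bZ$. Therefore,
\begin{align*}
[\ell,i,j]\notin\bZ&\;\Rightarrow\;[\neg\ell,1-i,j]\in\bZ\;\Rightarrow\;[\ell,i,1-j]\notin\bZ,\\
[\ell,i,j]\in\bZ&\;\Rightarrow\;[\neg\ell,i,1-j]\notin\bZ\;\Rightarrow\;[\ell,1-i,j]\in\bZ.
\end{align*}
Thus, $\bZ$ contains all or none of the nodes of $\ell$. It also contains exactly one of $[\ell,0,0]$ and $[\neg\ell,1,1]$. This defines $\tau$. Let $c$ be the node of a clause $(\ell_1,\ell_2,\ell_3)$. If $c\in\bZ$, then the path $a,c,[\neg\ell_3,1,1],b$ in $U^2$ shows that $\ell_3$ is true, and so $c\in\bW_\tau$. If $c\notin\bZ$, then the path $a,[\ell_1,0,0],c,[\ell_2,1,1],b$ in $U^1$ shows that $\ell_1$ or $\ell_2$ is true.

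(c) An open path between $\bA$ and $\bB$ in $U^1$ avoids $\bW_\tau$, so it has no edge of type (E2), (E3) or (E5). A clause node outside $\bW_\tau$ has at most one neighbor outside $\bW_\tau$ in $U^1$, because $\ell_1$ or $\ell_2$ is true. So the path has no edge of type (E4) either. An open path between $\bA$ and $\bB$ in $U^2$ lies in $\bA\bB\cup(\bW_\tau\setminus\bE)$, so it has no edge of type (E2), (E3) or (E6). In either graph, only edges of type (E1) remain, and these cannot lead from color $0$ to color $1$.
\end{proof}

We now remove the mask. Each expert can force the status of the auxiliary nodes of the other.

\begin{thm}\label{the:agree}
AGREEMENT is NP-complete.
\end{thm}

\begin{proof}
A shared statement can be guessed and checked. For hardness, apply the construction to $\varphi$ with $s=1$ and $\bP=\bE=\emptyset$. Cover the edges (E1) with the color classes and the other edges individually, so that the number of nodes is linear in the number of variables and clauses. Obtain $G^1$ by appending $\bT$ to $K^1$. Obtain $G^2$ from $K^2$ by adding a complete DAG over $\bS$ and all the arcs from $\bS$ to $\bO\bT$.

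Suppose that a nontrivial statement holds in both DAGs. Every node in $\bS\bT$ is adjacent to all the other nodes in one of them, so $\bX\bY\subseteq\bO$. The nodes in $\bT$ are children of all of $\bO$ in $G^1$, so they are blank. The nodes in $\bS$ are parents of all of $\bO$ in $G^2$, so they are in $\bZ$. A statement of this form holds in $G^1$ iff it holds in $K^1$, because $\bO\bS$ is ancestral in $G^1$. It holds in $G^2$ iff its restriction to $\bO$ holds in $K^2$, because a route from $\bO$ enters $\bS$ at a non-collider. Hence, the DAGs share a nontrivial statement iff $M$ contains one. By Lemma \ref{lem:formula} and decomposition, this happens iff $\varphi$ is satisfiable.
\end{proof}

\begin{cor}\label{cor:all}
Given two DAGs, it is NP-hard to find a common map that is not complete whenever such a map exists. In particular, it is NP-hard to find a common map $H$ with the fewest arcs, with the fewest parameters, or with $I(H)$ maximal under inclusion. Deciding whether some common map has at most $d$ parameters is NP-complete, however the numbers of states $r_v\geq2$ are prescribed. Under the exponential time hypothesis, none of these problems can be solved in time $2^{o(n)}$ for $n$ nodes.
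\end{cor}

\begin{proof}
A DAG represents a nontrivial statement iff it is not complete. If $u\ci v|\bZ$ is shared, take a complete DAG whose ordering starts with $\bZ,u,v$ and remove $u\rightarrow v$. The result is a common map by (F2). So an incomplete common map exists iff the answer to AGREEMENT is yes, and then every optimum listed is incomplete. A complete DAG has $\prod_vr_v-1$ parameters and any other has fewer, so we can take $d=\prod_vr_v-2$. Membership in NP is \citep[Theorem 3]{Pena2011}. The last claim holds because the reduction has linearly many nodes, and the hypothesis excludes algorithms for 3-SAT that are subexponential in the number of variables and clauses \citep{IPZ2001}.
\end{proof}

\section{Finding a Maximum Consensus is \NPPP-Hard}\label{sec:main}

We turn to the problem of Matzkevich and Abramson.

\medskip
{\bf MAXIMUM CONSENSUS}
\begin{itemize}
\item INSTANCE: Some DAGs over the same nodes, and an integer $d$ in binary.
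\item QUESTION: Do they have a common map $H$ with $|I(H)|\geq d$?
\end{itemize}

For a Boolean formula $\psi(x,z)$ with two tuples of variables, let $f(x)$ be the number of assignments to $z$ that satisfy $\psi$ together with $x$. We reduce from the following problem, which is \NPPP-complete \citep{Littman1998}.

\medskip
{\bf E-MAJSAT}
\begin{itemize}
\item INSTANCE: A Boolean formula $\psi(x,z)$.
\item QUESTION: Is there an assignment $x$ with $f(x)>2^{|z|-1}$?
\end{itemize}

The reduction rests on three lemmas. The first expresses $f(x)$ through the weight of a list of sets. The second shows that the number of independences of a DAG chosen for $M$ is governed by such a weight. The third removes the mask while keeping the DAGs sparse and compatible.

Let $\cF$ be a finite list of finite sets, with repetitions and empty sets allowed. Let $\bZ$ contain each element independently with probability $1/3$, and let $e_\cF(\bZ)$ be the number of members of $\cF$ contained in $\bZ$. Define
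\[
\Phi(\cF)=\mathbb{E}\big[(10/9)^{e_\cF(\bZ)}\big],\qquad\Psi(\cF)=\Phi(\cF)-1\geq0.
\]
Given pairs $(F_j,y_j)$ and an assignment $\tau$, let $\Psi_\tau$ be the value of $\Psi$ on the list of those $F_j$ for which $y_j$ is true. The following lemma is proven in the appendix.

\begin{lem}\label{lem:weights}
From $\psi(x,z)$ one can compute in polynomial time a 3-CNF formula $\varphi$ whose variables include $x$, pairs $(F_1,y_1),\ldots,(F_m,y_m)$ of finite sets and distinct variables of $\varphi$, and positive rationals $\eps$ and $\Delta$, such that the following holds. Every assignment $x$ extends to exactly one satisfying assignment $\tau$ of $\varphi$, and
\[
\Psi_\tau\leq1,\qquad|\Psi_\tau-\eps(\Delta+f(x))|\leq\eps/8.
\]
\end{lem}

For every clause $(\ell_1,\ell_2,\ell_3)$ of $\varphi$, add the tautology $(\ell_3,\ell_3,\neg\ell_3)$. Then, every assignment makes the third literal true in exactly half of the clauses. Apply the construction of Section \ref{sec:agree} with $\bP=\bP_0\bP_1$, where $\bP_0=\cup_jF_j$ and $\bP_1$ consists of $t\geq2$ new nodes. Put $\bR=\bL\bC\bP\bE$ and $s=|\bR|$. The number $w=|\bW_\tau|$ does not depend on $\tau$, and $w-t$ does not depend on $t$. Let
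\[
\Lambda=2(3^s-2^s)^2\geq4^{|\bR|}.
\]

\begin{lem}\label{lem:count}
The resulting model $M$ has the following properties.
\begin{itemize}
\item[(a)] For every satisfying assignment $\tau$, there is a DAG $D$ over $\bO$ with $I(D)\subseteq M$ that represents at least $\Lambda+2\cdot3^w(1-(2/3)^t)\Psi_\tau$ nontrivial statements.
\item[(b)] From every DAG $D$ over $\bO\bS$ with $I(D|\bS)\subseteq M$, one can compute in polynomial time a satisfying assignment $\tau$ such that $I(D|\bS)$ has at most $\Lambda+2\cdot3^w\Psi_\tau+4^{w-t}$ nontrivial statements.
\end{itemize}
\end{lem}

\begin{proof}
Call $e_j$ \emph{shielded} if $\bN_j\subseteq\bZ$. Call a statement over $\bW_\tau$ \emph{admissible} if $\bY$ is a nonempty set of shielded nodes. We claim that there are exactly $3^w\Psi_\tau$ admissible statements. Label the nodes in $\bW_\tau\setminus\bE$ uniformly at random with $X$, $Z$ or blank, and let $J$ be the number of shielded nodes. A shielded node can then take four labels, and any other node in $\bE$ three. Allowing $\bY=\emptyset$, this gives $3^w\,\mathbb{E}[(4/3)^J]$ statements. The node $e_j$ is shielded iff $y_j$ is true, $F_j\subseteq\bZ$ and $[y_j,0,0]\in\bZ$. The nodes $[y_j,0,0]$ are distinct. Averaging over their labels gives a factor $\frac23+\frac13\cdot\frac43=\frac{10}{9}$ for each $j$ such that $y_j$ is true and $F_j\subseteq\bZ$. So $\mathbb{E}[(4/3)^J]=1+\Psi_\tau$. Removing the $3^w$ statements with $\bY=\emptyset$ proves the claim.

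(a) Let $\bE_\tau$ consist of the $e_j$ with $y_j$ true. Order the nodes as $\bW_\tau\setminus\bE_\tau$, $\bE_\tau$, $\bA$, $\bB$, and then the rest. In $D$, every node has all its predecessors as parents, with two exceptions: The parents of $e_j\in\bE_\tau$ are $\bN_j$, and the nodes in $\bB$ have no parent in $\bA$. The causal statement of $e_j\in\bE_\tau$ is in $M$, because its neighbors in $U^1$ are in $\bZ$ and its neighbors in $U^2$ are blank nodes of $\bA\bB$. The causal statements of the nodes in $\bB$ follow from Lemma \ref{lem:formula}(c) by decomposition and weak union. The others are trivial. Thus, $I(D)\subseteq M$.

By (F1), every nontrivial statement with $\bX\subseteq\bA$, $\bY\subseteq\bB$ and $\bZ\cap\bR=\bW_\tau$ holds in $D$. Together with their mirrors, these are $\Lambda$ statements. Every admissible statement holds in $D$ too, because $\bW_\tau$ is ancestral and a shielded node has its parents in $\bZ$ and no child in $\bW_\tau$. A fraction $1-(2/3)^t$ of the admissible statements has $\bX\cap\bP_1\neq\emptyset$. These are nontrivial, and their mirrors are not admissible. The bound follows.

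(b) By Lemma \ref{lem:formula}(a), the nontrivial statements in $I(D|\bS)$ are of two kinds. In the first kind, one of $\bX$ and $\bY$ is contained in $\bA$ and the other in $\bB$. In the second kind, $\bX\bY\subseteq\bR$. By Lemmas \ref{lem:link}(a) and \ref{lem:formula}(a), every node in $\bA\bB$ is linked to every node in $\bR$, and the nodes in $\bR\setminus\bE$ are pairwise linked. By Lemma \ref{lem:link}(b), a statement of the first kind is then determined by its restriction to $\bA\bB$, and one of the second kind by its restriction to $\bR$. In particular, there are at most $\Lambda$ statements of the first kind.

If every node in $\bA$ is linked to every node in $\bB$, then there is no statement of the first kind. The total is at most $4^{|\bR|}\leq\Lambda$, and any satisfying assignment will do. One is obtained by evaluating the circuit in the proof of Lemma \ref{lem:weights} on any $x$.

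Otherwise, take $a\in\bA$ and $b\in\bB$ that are not linked, and let $\bW=\bR\cap An(a,b)$. Lemmas \ref{lem:link}(a) and \ref{lem:formula}(b) yield a satisfying assignment $\tau$ with $\bP\bE\subseteq\bW\subseteq\bW_\tau$. We show that every $g\in\bR\setminus\bW$ is blank in every statement of the second kind. By Lemma \ref{lem:link}(b), $g$ is a child of $a$ and $b$. If $g$ were not linked to some $e_j$, then Lemma \ref{lem:link}(a) would put $e_j\ci g|\bZ$ in $M$ for a set $\bZ$ containing $a$ and $b$. But $g\in\bL\bC$ has a second color, so $e_j,a,g$ or $e_j,b,g$ would be an open path in $U^2$. Hence, $g$ is linked to all the other nodes in $\bR$. It follows that $\bX\bY\subseteq\bW$ in every statement of the second kind. For $u\in\bX$ and $v\in\bY$, we then have $An(u,v)\subseteq An(a,b)$, so $g$ is blank by Lemma \ref{lem:link}(b).

Thus, a statement of the second kind has $\bZ\cap\bR\subseteq\bW_\tau$ and is determined by its restriction to $\bW_\tau$. At most $4^{w-t}$ of these statements have $\bP_1\subseteq\bZ$. In any other, take $p\in\bP_1\setminus\bZ$. By (E5), every node in $\bX\bY$ other than a shielded one is joined to $p$ by a path in $U^1$ that avoids $\bZ$. Therefore, one of $\bX$ and $\bY$ consists of shielded nodes, i.e.\ the restriction or its mirror is admissible. There are at most $2\cdot3^w\Psi_\tau$ such statements.
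\end{proof}

The proof of Theorem \ref{the:agree} removed the mask with dense DAGs that order the nodes in opposite ways. We now remove it by counting instead. The statements that give a wrong label to an auxiliary node are no longer excluded, but they are made negligible in every common map.

\begin{lem}\label{lem:unmask}
Let $(K^1,K^2)$ be a masked pair with model $M$, such that $K^1\cup K^2$ is acyclic and $K^1$ has in-degree at most two. One can compute in polynomial time two compatible DAGs $G^1$ and $G^2$ of in-degree at most eight, and a positive integer $\kappa$, with the following properties.
\begin{itemize}
\item[(a)] For every DAG $D$ over $\bO$ with $I(D)\subseteq M$, there is a common map $H$ with $|I(H)|\geq\kappa|I(D)|$.
\item[(b)] From every common map $H$, one can compute in polynomial time a DAG $D$ over $\bO\bS$ with $I(D|\bS)\subseteq M$ and $|I(H)|\leq\kappa(|I(D|\bS)|+1)$.
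\end{itemize}
If $\bS=\emptyset$, then the number of nodes is linear in the number of nodes and arcs of $K^2$.
\end{lem}

\begin{proof}
First, we reduce the in-degree of $K^2$ to two. If $v$ has parents $p_1,\ldots,p_k$ with $k>2$, replace its incoming arcs with $h_1\rightarrow\cdots\rightarrow h_k\rightarrow v$ and the arcs $p_i\rightarrow h_i$, where the $h_i$ are new nodes of $\bT$. For a statement over $\bO$, the new nodes occur in the moral graph of (F1) iff $v$ does. They then form a connected blank set whose neighbors are $v,p_1,\ldots,p_k$, and so they have the same effect as the complete set over these nodes. Hence, $M$ does not change. The union remains acyclic.

Let $n_0=|\bO\bS\bT|$ and $N=20n_0$. Let $Q$ be the DAG over new nodes that consists of a chain $q_1\rightarrow\cdots\rightarrow q_N$ and, for each $q_i$, seven further parents that are adjacent to nothing else. We call $q_i$ together with these seven nodes a \emph{block}. Let $G^1$ consist of $K^1$, $Q$, an arc from $q_N$ to every node in $\bT$, and $N$ new children for each node in $\bS$. Let $\Pi$ be the set of these children. Let $G^2$ be $K^2$ with all the remaining nodes isolated. The two DAGs are compatible and have in-degree at most eight. Put
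\[
\kappa=|I(Q)|\cdot4^{|\Pi|}.
\]
Note that $|I(Q)|\geq4^{7N}$, since every statement in which all the $q_i$ are blank holds in $Q$.

To compute $|I(Q)|$, sum over the largest $r$ such that $q_r$ is not blank, with $r=0$ if there is none. The later blocks contribute a factor $4^{7(N-r)}$. The moral graph of the first $r$ blocks is a chain of complete sets of at most nine nodes, in which consecutive sets share one node $q_i$. Its valid labelings can be counted block by block. It suffices to record whether $q_i\in\bZ$ and, if not, whether $q_i$ is so far connected to $\bX$, to $\bY$ or to neither by a path that avoids $\bZ$. This takes polynomial time.

(a) Let $H$ consist of $Q$, a complete DAG over $\bS$, the DAG $D$, all the arcs from $\bS$ to $\bO$, and the arcs of $G^1$ into $\Pi$, with $\bT$ appended. Use the ordering $Q,\bS,\bO,\Pi,\bT$. The causal statements of the nodes of $Q$ hold in both DAGs, because these nodes are ancestral in $G^1$ and isolated in $G^2$. Those of $\bS\bO$ hold because $I(D)\subseteq M$ and neither DAG has a route between $Q$ and $\bS\bO$. Those of $\Pi$ hold because such a node is adjacent only to its parent in $G^1$ and is isolated in $G^2$. So $H$ is a common map. Now combine any statement in $I(Q)$, any statement in $I(D)$ and any labeling of $\Pi$, with $\bS\subseteq\bZ$ and $\bT$ blank. The result holds in $H$ by (F1). This gives $\kappa|I(D)|$ statements.

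(b) We divide the statements in $I(H)$ into three cases.

\begin{description}
\item[Case 1] Some $h\in\bT$ is in $An_H(\bX\bY\bZ)$. If $h$ is blank, then it cannot be connected to both $\bX$ and $\bY$ by paths that avoid $\bZ$ in the moral graph. So we can add it to one of them, which leaves the moral graph unchanged, and the statement still holds in $H$. We thus have a statement that holds in $G^1$, in which $h$ is not blank and $Q$ has its original labels. All the nodes of $Q$ are ancestors of $h$ in $G^1$, so no block is split by (F1). Since $2\cdot3^8<0.81\cdot4^7$, the number of statements in this case is at most
\[
4^{n_0}4^{|\Pi|}(2\cdot3^8)^N\leq\kappa\,4^{n_0}(0.81)^N\leq\kappa/2.
\]

\item[Case 2] Some node in $\bS$ is outside $\bZ$. As the statement holds in $G^1$, the $N$ children of this node in $\Pi$ are not split, and the restriction to $Q$ is in $I(Q)$ by (F3). The number of statements in this case is at most $\kappa\cdot n_0\,4^{n_0}\cdot2(3/4)^N\leq\kappa/2$.

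\item[Case 3] $\bS\subseteq\bZ$, and all the descendants of $\bT$ in $H$, including $\bT$, are blank.
\end{description}

If some node in $\bS$ is a descendant of $\bT$ in $H$, then Case 3 does not occur and we let $D$ be complete. Otherwise, let $\bO'$ be the nodes in $\bO$ that are not descendants of $\bT$ in $H$. Let $D$ be the subgraph of $H$ induced by $\bO'\bS$, with $\bO\setminus\bO'$ appended. Fix an ordering consistent with $H$. For $v\in\bO'\bS$, the statement
\[
v\ci(Pre(v)\cap\bO'\bS)\setminus Pa_H(v)\,|\,Pa_H(v)
\]
holds in $G^1$ and $G^2$, and $Pa_H(v)\cap\bO\bS\bT=Pa_D(v)$. By (F3), the causal statement of $v$ in $D$ holds in $K^1$, and also in $K^2$ extended with $\bS$ as isolated nodes. The other causal statements of $D$ are trivial. By (F2), every statement in $I(D)$ holds in these two DAGs, so $I(D|\bS)\subseteq M$.

Finally, a statement in Case 3 is determined by its restrictions to $Q$, $\Pi$ and $\bO$. The first is in $I(Q)$. The last is in $I(D|\bS)$, by (F3) and because $\bO'\bS$ is ancestral in $D$. So Case 3 has at most $\kappa|I(D|\bS)|$ statements.
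\end{proof}

\begin{thm}\label{the:main}
MAXIMUM CONSENSUS is \NPPP-complete under polynomial-time many-one reductions, and finding a maximum consensus is \NPPP-hard. Both claims hold even for two compatible DAGs of in-degree at most eight.
\end{thm}

\begin{proof}
For membership, guess $H$ and check with (F2) that it is a common map. Since a statement can be tested in polynomial time, $|I(H)|$ is a \#P function of $H$. One query to a PP oracle decides whether $|I(H)|\geq d$.

For hardness, take $\psi(x,z)$ and build the masked pair of Lemma \ref{lem:count}, covering the edges individually. Then, $K^1$ has in-degree two, and the ordering $\bT,\bE,\bO\setminus\bE,\bS$ is consistent with $K^1\cup K^2$. Choose $t$ so that
\[
(2/3)^t\leq\eps/8\qquad\text{and}\qquad4^{w-t}+1\leq2\cdot3^w\eps/8.
\]
A polynomially large $t$ suffices, because $w-t$ does not depend on $t$. Apply Lemma \ref{lem:unmask}, and put
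\[
\rho_1=2\cdot3^w\eps\kappa,\qquad\rho_0=\kappa\big(2\cdot3^{|\bO|}-2^{|\bO|}+\Lambda\big)+\rho_1\Delta.
\]
By Lemmas \ref{lem:weights}, \ref{lem:count}(a) and \ref{lem:unmask}(a), for every $x$ there is a common map $H$ with
\begin{equation}\label{eq:lower}
|I(H)|\geq\rho_0+\rho_1(f(x)-1/4).
\end{equation}
By Lemmas \ref{lem:weights}, \ref{lem:count}(b) and \ref{lem:unmask}(b), from every common map $H$ we can compute an assignment $x$ with
\begin{equation}\label{eq:upper}
|I(H)|\leq\rho_0+\rho_1(f(x)+1/4).
\end{equation}
We may assume that $|z|\geq1$. Then, the answer to E-MAJSAT is yes iff some common map has at least $d=\lceil\rho_0+\rho_1(2^{|z|-1}+1/2)\rceil$ independences.

The search problem needs one more step, because we may be unable to evaluate $|I(H)|$. By (\ref{eq:lower}) and (\ref{eq:upper}), a maximum consensus yields an assignment that maximizes $f$. Apply this to the formula
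\[
(x_0\wedge\psi(x,z))\vee\big(\neg x_0\wedge(z_0\vee\textstyle\bigwedge_{i\geq1}z_i)\big),
\]
where $x_0$ and $z_0$ are added to $x$ and $z$. Its count is $2f(x)$ if $x_0$ is true, and $2^{|z|}+1$ otherwise. Hence, $x_0$ is true in the maximizer iff the answer for $\psi$ is yes.
\end{proof}

\section{Approximating a Maximum Consensus is NP-Hard}\label{sec:approx}

Every DAG over $n$ nodes has between $3^n$ and $4^n$ independences, so a complete DAG is within a factor $(4/3)^n$ of the maximum. Only the base of this trivial guarantee can be improved.

\begin{thm}\label{the:approx}
There is a constant $\gamma>1$ for which the following task is NP-hard: Given two compatible DAGs of in-degree at most eight over $n$ nodes, find a common map with at least $\gamma^{-n}$ times as many independences as a maximum consensus.
\end{thm}

\begin{proof}
It is NP-hard to find a cut in a graph with at least $0.98$ times the maximum number of edges \citep{Hastad2001}. Take a graph with $m$ edges and vertices $1,\ldots,c$, none of them isolated. Let $\bW=\{0,\ldots,c+1\}$. A \emph{test} is a pair $(p,r)$ of elements of $\bW$ with $p<r$. A set \emph{passes} it if it contains $p$ but not $r$. For every edge $\{u,v\}$ with $u<v$, create the four tests $(u,v)$, $(u,v)$, $(0,u)$ and $(v,c+1)$. A set passes at most two of them if it cuts the edge, and at most one otherwise. Equality holds if it contains $0$ but not $c+1$. So the largest number $\mu$ of tests that can be passed is $m$ plus the size of a maximum cut.

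For every test $(p,r)$, create a \emph{group} of $k=5400$ new nodes. Make them children of $p$ in $K^1$ and parents of $r$ in $K^2$. There are no other arcs, and $\bS=\bT=\emptyset$. The union is acyclic because $p<r$. Lemma \ref{lem:unmask} gives two DAGs with $n=O(m)$ nodes. Fix $\gamma>1$ such that $\gamma^n\leq2^m$ for all instances.

Let $\bW^*\subseteq\bW$ pass $\mu$ tests. Order the nodes of the masked pair as $\bW^*$, the groups of the failed tests, the groups of the passed tests, and $\bW\setminus\bW^*$. Give every node all its predecessors as parents, except that the nodes of the passed groups have parents $\bW^*$. In the causal statement of such a node, its only neighbor in $K^1$ is a parent in $\bZ$, and its only neighbor in $K^2$ is a blank sink. So all the causal statements are in the model $M$ of the pair. The DAG represents every statement in which $\bW^*\subseteq\bZ$, the rest of $\bW$ is blank and $\bY$ avoids the failed groups. By Lemma \ref{lem:unmask}(a), a maximum consensus has at least $\kappa\,3^{4mk}(4/3)^{k\mu}$ independences.

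Conversely, let $H$ be a common map, and compute $D$ as in Lemma \ref{lem:unmask}(b). Call a test $(p,r)$ \emph{aligned} if $p$ is an ancestor of $r$ in $D$. Let $\mu_D$ be the largest number of aligned tests passed by an ancestral set of $D$. For an ancestral set, the indicator of passing an aligned test is the indicator of containing $p$ minus that of containing $r$. An optimal set is therefore a closure of maximum weight, which can be found in polynomial time \citep{Picard1976}.

Suppose that a statement in $I(D)$ separates two nodes $g$ and $g'$ of the group of $(p,r)$. Since it is in $M$, we have $p\in\bZ$ and $r\notin\bZ$. No statement in $M$ separates $p$ or $r$ from $g$ or $g'$, so these four pairs are adjacent in $D$. By Lemma \ref{lem:link}(b), $p$ is an ancestor of $g$ or $g'$, and $r$ is a child of both. Thus, the test is aligned. Moreover, $r\notin An_D(\bX\bY\bZ)$ by (F1), so this ancestral set passes the test. It follows that no statement in $I(D)$ splits more than $\mu_D$ groups. Choosing the labels of $\bW$, then the split groups and then the labels of the groups, we get
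\[
|I(D)|+1\leq2\cdot4^{c+2}\cdot2^{4m}\cdot(2\cdot3^k)^{4m}(4/3)^{k\mu_D}\leq2^{17m}3^{4mk}(4/3)^{k\mu_D},
\]
where we have used $c\leq2m$.

If $H$ is within a factor $\gamma^n$ of the maximum, then $(4/3)^{k(\mu-\mu_D)}\leq2^{18m}$. Since $(4/3)^3>2$, this gives $\mu-\mu_D\leq m/100$. The ancestral set found above then defines a cut that is at most $m/100$ edges short of the maximum. As the maximum is at least $m/2$, the cut has at least $0.98$ times the maximum size.
\end{proof}

The theorem also holds if only nontrivial statements are counted, because subtracting the same number from both counts cannot increase their ratio.

\section{Discussion}\label{sec:discussion}

We have shown that the consensus sought by Matzkevich and Abramson is \NPPP-hard to find. The hardness does not come from having many experts, dense DAGs or conflicting arc directions, since Theorem \ref{the:main} excludes all three. Counting parameters brings the decision problem down to NP but, by Theorem \ref{the:different}, it changes the problem substantially. The choice between the two definitions should therefore depend on whether the consensus is meant to be read or to be parameterized.

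For the parsimonious consensus, the bound in Corollary \ref{cor:all} has the right order in the exponent. The parents of a node in a minimal common map depend only on its set of predecessors, so dynamic programming over subsets finds the best ordering in time $2^n$ times a polynomial. The number of independences is not a sum over the nodes, and we do not know whether a maximum consensus can be found in time $2^{O(n)}$.

Two other questions remain. The in-degree eight in Theorems \ref{the:main} and \ref{the:approx} comes only from the inequality $2\cdot3^8<4^7$, and we do not know the complexity for two DAGs of in-degree one or two. One may also count only the statements in which $\bX$ and $\bY$ are single nodes. Corollary \ref{cor:all} shows that this variant is NP-hard to approximate within any factor, but our proof of \NPPP-hardness does not cover it.

\section*{Appendix: Proof of Lemma \ref{lem:weights}}

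We use three rules, each of which follows directly from the definition of $\Phi$.
\begin{itemize}
\item[(W1)] If lists over disjoint sets of elements are concatenated, then their values of $\Phi$ multiply.
\item[(W2)] Adding the same $k$ new elements to every member of a list multiplies $\Psi$ by $3^{-k}$.
\item[(W3)] Adding a member $F$ of size two to $\cF$ increases $\Phi$ by $\Phi(\cF/F)/81$, where $\cF/F$ is obtained by deleting the elements of $F$ from every member of $\cF$.
\end{itemize}
In (W3), one factor $1/9$ is $10/9-1$ and the other is the probability that $F\subseteq\bZ$. We first describe a polynomial-time algorithm that builds a list $\cG_x$ from $\psi$ and an assignment $x$. We then turn the algorithm into a formula.

\emph{Step 1: A linear combination.} By the standard parsimonious reductions, compute a graph with $c$ vertices and an integer $k\leq c$ such that $f(x)$ is the number of independent sets of size $k$. Let $\cF$ contain each singleton once and each edge $c+1$ times. Then, $e_\cF(\bZ)=k$ iff $\bZ$ is an independent set of size $k$. Hence,
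\[
f(x)=3^c\,2^{k-c}\Pr[e_\cF(\bZ)=k].
\]
Let $d$ be the length of $\cF$. Let $\sum_{j=0}^dp_j\xi^j$ be the polynomial that equals $1$ at $\xi=(10/9)^k$, and $0$ at $\xi=(10/9)^i$ for all other $i\in\{0,\ldots,d\}$. Its coefficients can be computed in polynomial time. If $j\cF$ repeats every member of $\cF$ exactly $j$ times, then
\[
\Pr[e_\cF(\bZ)=k]=\sum_{j=0}^dp_j\Phi(j\cF).
\]

\emph{Step 2: Nonnegative coefficients.} For each $j$ with $p_j<0$, add pairs of vertices to $j\cF$ one at a time, until every pair occurs $j(c+1)$ times. The final list has the explicit value
\[
\phi_j=\sum_{r=0}^c\binom cr\frac{2^{c-r}}{3^c}\left(\frac{10}9\right)^{jr+j(c+1)\binom r2}.
\]
By (W3), $-\Phi(j\cF)$ equals $-\phi_j$ plus $1/81$ times a sum of polynomially many values of $\Phi$. Substituting this and $\Phi=1+\Psi$, we compute rationals $a$ and $a_1,\ldots,a_h\geq0$, and lists $\cF_1,\ldots,\cF_h$ of sets of size at most two, such that
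\[
f(x)=a+\sum_{i=1}^ha_i\Psi(\cF_i).
\]
The running time is polynomial in the size of $\psi$. So we can fix in advance an integer $\Delta$ with polynomially many digits that bounds $f(x)$, $|a|$, $h$, all the $a_i$ and all the $\Psi(\cF_i)$, for every $x$. Let $\cF_0$ be the list whose only member is the empty set, and let $a_0=9(a+\Delta)\in[0,18\Delta]$. Since $\Psi(\cF_0)=1/9$,
\[
\Delta+f(x)=\sum_{i=0}^ha_i\Psi(\cF_i).
\]

\emph{Step 3: A single list.} Let $\eps=1/(32\Delta^2)$, so that $0\leq\eps a_i<1$. Let $\lambda$ be the least integer with $3^{-\lambda}\Delta(\Delta+1)\leq\eps/8$. Write each $\eps a_i$ in base three, truncated after $\lambda$ digits. If the digit of $3^{-r}$ is $\delta$, take $\delta$ copies of $\cF_i$ and apply (W2) to each with $r$ new elements. Let $\cG_x$ be the concatenation of all these lists, placed over disjoint sets of elements. The sum $\sigma$ of their values of $\Psi$ satisfies
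\[
\eps(\Delta+f(x))-\eps/8\leq\sigma\leq\eps(\Delta+f(x))\leq2\eps\Delta\leq1/16.
\]
By (W1),
\[
\sigma\leq\Psi(\cG_x)\leq\exp(\sigma)-1\leq\sigma+\sigma^2\leq\sigma+\eps/8.
\]
Therefore, $\Psi(\cG_x)\leq1$ and $|\Psi(\cG_x)-\eps(\Delta+f(x))|\leq\eps/8$.

\emph{Step 4: The formula.} Let $g$ be a polynomial bound, independent of $x$, on the numbers of members and elements of $\cG_x$. Number the elements within $\{1,\ldots,g\}$ so that those added to each copy in Step 3 are consecutive. Then, every member of $\cG_x$ is the union of an interval and at most two further elements. Let $F_1,\ldots,F_m$ list each of the $O(g^4)$ subsets of this form $g$ times. This list does not depend on $x$, and it contains $\cG_x$ as a sublist up to order. The indicator vector $(y_1,\ldots,y_m)$ of such a sublist can be computed from $x$ in polynomial time, and hence by a Boolean circuit that can be built from $\psi$ in polynomial time. Give each output its own gate. Let $\varphi$ be the usual 3-CNF formula, with a variable for every input and gate, which says that every gate has the correct value. Every $x$ extends to exactly one satisfying assignment $\tau$, and $\Psi_\tau=\Psi(\cG_x)$. \qed

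\end{document}
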